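\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sumi}{\sum_{i=1}^N}
\newcommand{\sumj}{\sum_{j=1}^N}
\newcommand{\Uone}{U^A_1}
\newcommand{\Uinf}{U^\alpha_\infty}
\newcommand{\UM}{U_M}
\newcommand{\bx}{\bar{x}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A short proof of barycenter controllability\\ for collective dynamics with time-varying weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns an opinion model with positive weights of influence and attractive, locally Lipschitz interactions, in which only the weights are controlled. Pouradier Duteil and Piccoli showed that large enough controls bring the weighted barycenter arbitrarily close to any interior point of the initial convex hull, with or without conservation of the total mass. We obtain both statements, for every point of the closed hull, from one short argument: the weights are moved along a segment before the opinions have time to move far. A variant of the argument reaches interior targets exactly and in finite time, with a control bound that depends on the data and on the target.
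\end{abstract}

\section*{Introduction}

In models of collective dynamics, simple rules of interaction between agents produce global behaviors such as \textit{consensus} or \textit{clustering}. For opinion formation, standard examples are the linear model of DeGroot \cite{DG74} and the bounded-confidence model of Hegselmann and Krause \cite{HK02}. McQuade, Piccoli and Pouradier Duteil \cite{MPP19} gave each agent a \textit{weight of influence} that changes over time. Pouradier Duteil and Piccoli \cite{PP20} then asked whether a controller acting on these weights alone can choose the final opinion of the group. Other indirect controls have been studied since. Nugent, Gomes and Wolfram \cite{NGW24} steer scalar opinions to a prescribed consensus by controlling each edge of a network separately, while Doliveira, Roman, Graton and Ouladsine \cite{DRGO26} inject new agents.

The main result of \cite{PP20} is the approximate controllability of the weighted barycenter to any interior point of the initial convex hull, when the control bound may be taken large. It is proved there with constant total mass (Theorem 2.1) and, by a different method, with varying total mass (Theorem 3.1). We know of no other proofs. With constant mass, the argument invokes the contraction of the convex hull, bounds the speed of the agents, and deduces that the target stays inside the moving hull for some time. It then differentiates the barycenter, builds a switching feedback from two extremal agents, and integrates a differential inequality.

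Of these steps, we keep only the bound on the speed. The idea is to choose the path of the weights first, and to read off the control from it. The positive weights with a given sum form a convex set, so the segment from the initial weights to the desired ones conserves the mass. If it is traveled quickly, the opinions barely move. This proves both theorems, and it also covers targets on the boundary of the hull. The only outside tool is the Cauchy--Lipschitz theorem.

The closest earlier argument is the proof of Theorem 3.1 of \cite{PP20}. From it we take the idea of aiming the weights at barycentric coordinates of the target, as well as the final triangle inequality. That proof slows the agents down by draining all the weights with constant negative controls, which mass conservation forbids. We use a short time horizon instead, following the classical principle that a large control acting briefly dominates the drift, see for instance \cite{J97}.

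In the last section, which the two proofs do not need, we let the endpoint of the segment move so as to cancel the error. Interior targets are then reached exactly. The endpoint follows the adjoint of the opinion equation, a device known in consensus theory through Kolmogorov's \textit{absolute probability sequences}, see \cite{BM13,NL14}.

\section{Control problems}

Consider $N$ agents with initial opinions $x_i^0\in\R^d$ and initial weights $m_i^0>0$, and set $M=\sumi m_i^0$. These data are arbitrary and remain fixed. The controllability theorems of \cite{PP20} concern the system
\begin{equation}\label{eq:syst}
\begin{cases}
\displaystyle \dot x_i=\frac1M\sumj m_j\,a(\|x_i-x_j\|)\,(x_j-x_i), & x_i(0)=x_i^0,\\[2mm]
\dot m_i=m_iu_i, & m_i(0)=m_i^0.
\end{cases}
\end{equation}
The regularity assumption of that paper is in force throughout.

\begin{hyp}\label{hyp:a}
The interaction function $a:[0,\infty)\to[0,\infty)$ is continuous, and the vector field $z\mapsto a(\|z\|)z$ on $\R^d$ is locally Lipschitz.
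\end{hyp}

A control is a bounded measurable map $u:[0,\infty)\to\R^N$. It determines the weights $m_i(t)=m_i^0\exp\int_0^t u_i$. The Cauchy--Lipschitz theorem then gives a unique solution $x$, which continues as long as it stays bounded. As in \cite{PP20}, we write $\Uinf$, $\Uone$ and $\UM$ for the sets of controls that satisfy, respectively,
$$
\max_i|u_i|\le\alpha,\qquad \sumi|u_i|\le A,\qquad \sumi m_iu_i=0 .
$$
The last condition says that the total mass $\sumi m_i$ stays equal to $M$.

\begin{definition}
The weighted barycenter and the initial convex hull are
$$
\bx(t)=\frac{\sumi m_i(t)x_i(t)}{\sumi m_i(t)},\qquad
\Omega(x^0)=\Big\{\sumi\tau_ix_i^0\;\Big|\;\tau_i\ge0,\ \sumi\tau_i=1\Big\}.
$$
\end{definition}

\begin{problem}\label{pr:bar}
Given $x^*\in\Omega(x^0)$ and $\eps>0$, find a control $u$ and a time $T$ for which $\|\bx(T)-x^*\|\le\eps$.
\end{problem}

\section{Control with mass conservation}\label{sec:cons}

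We first solve Problem \ref{pr:bar} under the constraint $u\in\UM$. For interior targets, the following statement is Theorem 2.1 of \cite{PP20}.

\begin{theorem}\label{th:cons}
Assume Hypothesis \ref{hyp:a}, and let $x^*\in\Omega(x^0)$ and $\eps>0$. There are $\alpha>0$, $T>0$ and $u\in\Uinf\cap\UM$ for which the solution of \eqref{eq:syst} satisfies $\|\bx(T)-x^*\|\le\eps$.
\end{theorem}

\begin{proof}
Write $x^*$ as a convex combination of the $x_i^0$, and move the coefficients slightly towards $(\frac1N,\dots,\frac1N)$. This gives $\tau_i>0$ with $\sumi\tau_i=1$ and $\|\sumi\tau_ix_i^0-x^*\|\le\eps/2$. Let $D_0=\max_{i,j}\|x_i^0-x_j^0\|$, let $\delta$ be the maximum of $s\,a(s)$ on $[0,D_0+\eps]$, and fix $T>0$ with $\delta T<\eps/2$. For $t\in[0,T]$, define
\begin{equation}\label{eq:segment}
m_i(t)=\Big(1-\frac tT\Big)m_i^0+\frac tT\,M\tau_i,\qquad u_i(t)=\frac{\dot m_i(t)}{m_i(t)},
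\end{equation}
and set $u=0$ after time $T$. These weights are positive, so $u$ is continuous on $[0,T]$, hence bounded by some $\alpha$. They solve the second equation of \eqref{eq:syst} and their sum is $M$, so $u\in\UM$.

As long as every agent is within $\eps/2$ of its initial position, all mutual distances are at most $D_0+\eps$, and therefore
\begin{equation}\label{eq:speed}
\|\dot x_i\|\le\frac1M\sumj m_j\,\delta\le\delta .
\end{equation}
Since $\delta T<\eps/2$, there is no first time in $[0,T]$ at which an agent is at distance $\eps/2$ from its initial position. Thus the solution exists on $[0,T]$, and $\|x_i(T)-x_i^0\|<\eps/2$ for all $i$. As $\bx(T)=\sumi\tau_ix_i(T)$, we conclude that
\[
\|\bx(T)-x^*\|\le\sumi\tau_i\|x_i(T)-x_i^0\|+\Big\|\sumi\tau_ix_i^0-x^*\Big\|\le\eps.\qedhere
\]
\end{proof}

\begin{remark}
Since $\Uinf\subset\Uone$ for $A=N\alpha$, all the theorems of this paper also hold with $\Uone$ in place of $\Uinf$.
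\end{remark}

\begin{remark}
The control \eqref{eq:segment} is an explicit function of time, which makes its admissibility immediate. In the proof in \cite{PP20}, this point needs more care. The feedback used there is discontinuous, so the existence of a closed-loop solution has to be justified. Moreover, its component $\alpha m_{i_+}/m_{i_-}$ exceeds $\alpha$ whenever the two selected agents $i_\pm$ satisfy $m_{i_+}>m_{i_-}$.
\end{remark}

\begin{remark}
That feedback acts on only two agents at a time, and our proof can do the same. The estimate \eqref{eq:speed} holds along any path of positive weights with sum $M$, so the segment may be replaced by a polygonal line. Pick $i,j$ with $m_i>M\tau_i$ and $m_j<M\tau_j$, and transfer the mass $\min\{m_i-M\tau_i,\,M\tau_j-m_j\}$ from $i$ to $j$, at constant rate during a time $T/N$. Each transfer gives at least one more agent its final weight, so at most $N$ transfers lead to $M\tau$.
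\end{remark}

\section{Control with mass variation}\label{sec:var}

Theorem 3.1 of \cite{PP20} provides a control that does not conserve the total mass. To obtain one, it is enough to rescale the endpoint of the segment.

\begin{theorem}\label{th:var}
Assume Hypothesis \ref{hyp:a}, and let $x^*\in\Omega(x^0)$ and $\eps>0$. There are $\alpha>0$, $T>0$ and $u\in\Uinf\setminus\UM$ for which the solution of \eqref{eq:syst} satisfies $\|\bx(T)-x^*\|\le\eps$.
\end{theorem}

\begin{proof}
Replace $M\tau_i$ by $M\tau_i/2$ in \eqref{eq:segment}. The weights are still positive, so $u$ is bounded. Their sum decreases from $M$ to $M/2$, so $u\notin\UM$ and \eqref{eq:speed} still holds. Since again $\bx(T)=\sumi\tau_ix_i(T)$, the final estimate is unchanged.
\end{proof}

\section{Exact control of the barycenter}\label{sec:exact}

For a fixed interior target, the control \eqref{eq:segment} is in general of size $1/\eps$, whereas the gain of the feedback in \cite{PP20} is logarithmic in $1/\eps$. We now show that for such a target the bound need not depend on $\eps$ at all. In this section we abbreviate $a_{ij}=a(\|x_i-x_j\|)=a_{ji}$.

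We begin with the behavior of the system once the control is switched off. It is known from \cite{MPP19}, and we include a proof for completeness.

\begin{prop}\label{prop:free}
Assume Hypothesis \ref{hyp:a}. Suppose that the solution of \eqref{eq:syst} exists on $[0,T]$ and that $u=0$ after time $T$. Then the solution is global, and $\bx(t)=\bx(T)$ for all $t\ge T$. If in addition $a(s)>0$ for all $s>0$, then every $x_i(t)$ tends to $\bx(T)$ as $t\to\infty$.
\end{prop}

\begin{proof}
After time $T$ the weights are positive constants. Let $V=\sumi m_i\|x_i-\bx(T)\|^2$. Exchanging $i$ and $j$ in the double sums gives
$$
\sumi m_i\dot x_i=0,\qquad \dot V=-\frac1M\sum_{i,j}m_im_ja_{ij}\|x_i-x_j\|^2\le0 .
$$
Hence $\bx$ is constant, and the solution is bounded, thus global. Now let $a$ be positive on $(0,\infty)$, and suppose that $V$ decreases to a limit $V_\infty>0$. The configurations with barycenter $\bx(T)$ and $V_\infty\le V\le V(T)$ form a compact set, and in none of them do all agents coincide. So $\dot V$ stays below a negative constant, which contradicts $V\ge0$.
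\end{proof}

\begin{remark}
In particular, the controls of Theorems \ref{th:cons} and \ref{th:var} give $\|\bx(t)-x^*\|\le\eps$ for all $t\ge T$.
\end{remark}

The error in those theorems arises because barycentric coordinates computed from $x^0$ are applied to $x(T)$. We remove it by updating the coordinates as the agents move. Recall that the relative interior of $\Omega(x^0)$ is its interior within its affine hull.

\begin{theorem}\label{th:exact}
Assume Hypothesis \ref{hyp:a}, and let $x^*$ lie in the relative interior of $\Omega(x^0)$. For every small enough $T>0$, there are $\alpha>0$ and $u\in\Uinf\cap\UM$ for which the solution of \eqref{eq:syst} satisfies $\bx(t)=x^*$ for all $t\ge T$. If in addition $a(s)>0$ for all $s>0$, then every $x_i(t)$ tends to $x^*$ as $t\to\infty$. The same statements hold with $u\in\Uinf\setminus\UM$.
\end{theorem}

\begin{proof}
Let $c=\frac1N\sumi x_i^0$. For small $\eta>0$, the point $y=x^*+\eta(x^*-c)$ lies in $\Omega(x^0)$. Hence $x^*=(y+\eta c)/(1+\eta)$ can be written as $\sumi\tau_ix_i^0$, with $\tau_i>0$ and $\sumi\tau_i=1$. Fix a final mass $M'>0$, and consider the following system for $(x,p)\in(\R^d)^N\times\R^N$:
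\begin{equation}\label{eq:adjoint}
\begin{cases}
\displaystyle \dot x_i=\frac1M\sumj m_ja_{ij}(x_j-x_i), & x_i(0)=x_i^0,\\[2mm]
\displaystyle \dot p_i=\frac1M\sumj a_{ij}(p_im_j-p_jm_i), & p_i(0)=\tau_i,
\end{cases}
\qquad\text{where } m_i:=\Big(1-\frac tT\Big)m_i^0+\frac tT\,M'p_i .
\end{equation}
Its right-hand side has the form $F(t/T,x,p)$, with $F$ continuous and independent of $T$. Let $B$ be the closed ball with center $(x^0,\tau)$ and radius $r=\frac12\min_i\tau_i$, and let $K$ bound $\|F\|$ on $[0,1]\times B$. If $KT\le r$, Peano's existence theorem gives a $C^1$ solution on $[0,T]$ with values in $B$. Along this solution the $p_i$ are positive, and so are the $m_i$. Thus the control equal to $\dot m_i/m_i$ on $[0,T]$ and to $0$ afterwards is bounded, and on $[0,T]$ the pair $(x,m)$ is the corresponding solution of \eqref{eq:syst}.

Exchanging $i$ and $j$ in the terms $a_{ij}p_jm_i$, we get
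\begin{equation}\label{eq:conserved}
\sumi\dot p_i=0,\qquad
\sumi\dot p_i\,x_i=\frac1M\sum_{i,j}a_{ij}p_im_j(x_i-x_j)=-\sumi p_i\,\dot x_i .
\end{equation}
So $\sumi p_i=1$ and $\sumi p_ix_i=x^*$ on $[0,T]$. By the first identity, the total mass is $(1-\frac tT)M+\frac tTM'$, so that $u\in\UM$ if $M'=M$, and $u\notin\UM$ otherwise. Since $m(T)=M'p(T)$, the second identity gives $\bx(T)=x^*$. Proposition \ref{prop:free} completes the proof.
\end{proof}

\begin{remark}
No other target can be reached exactly in finite time. Indeed, given any solution of \eqref{eq:syst} on $[0,T]$, the equation for $p$ in \eqref{eq:adjoint} is linear. Solve it backwards from $p(T)=m(T)/\sumi m_i(T)$. As long as $p$ is positive, we have $\dot p_i\le Cp_i$ for a constant $C$, hence $p_i(t)\ge e^{-C(T-t)}p_i(T)$. So $p$ is positive on all of $[0,T]$. By \eqref{eq:conserved}, $\bx(T)=\sumi p_i(0)x_i^0$ is a convex combination with positive coefficients, and it therefore lies in the relative interior of $\Omega(x^0)$.
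\end{remark}

\section*{Conclusion}

When the size of the control is not prescribed, approximate controllability of the barycenter within the initial convex hull rests on two facts. Any segment of positive weights can be traveled in an arbitrarily short time, and the bound on the speed of the opinions does not involve the size of the control. Letting the endpoint of the segment follow the adjoint equation shows further that the points reached exactly in finite time are those of the relative interior of the hull. These arguments do not determine the reachable set for a given bound $\alpha$ or $A$, a question raised in \cite{PP20} that we leave open.

\end{document}
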